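\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Q}{\pmb{Q}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Minimax inference for rational-infinitely divisible mixtures:\\
Separated atoms and beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
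We determine the minimax rates for estimating the quasi-L\'evy measure of a
rational-infinitely divisible distribution with a discrete and an absolutely
continuous part. For separated atoms, Panov and Ryabchenko obtained the rate
$(\log n/n)^{1/4}$ for this measure and $(\log n/n)^{1/6}$ for its atomic part.
We show that the optimal rate is $n^{-1/2}$ in both problems. We then allow
clusters of up to $m$ arbitrarily close atoms. If the density has Sobolev
smoothness $\beta$, the minimax rate for the quasi-L\'evy measure is polynomial
when $\beta\ge m-1$ and logarithmic when $\beta<m-1$. In every regime the upper
and lower bounds agree up to constants, and the estimator requires no knowledge
of $m$ or $\beta$.
\end{abstract}

\section{Introduction}

A probability law on $\R$ is called rational-infinitely divisible, or
quasi-infinitely divisible, if its characteristic function is a quotient of two
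infinitely divisible ones. The systematic study of the class $\Q$ of such laws
began with Lindner, Pan and Sato \cite{LPS}. Its members admit a
L\'evy--Khintchine representation with a signed jump measure $\nu$, the
quasi-L\'evy measure. Many examples have the form
\begin{equation}\label{model}
\mu=\w\mu_d+(1-\w)\mu_{ac},\qquad \w\in(0,1],
\end{equation}
where $\mu_d$ is discrete and $\mu_{ac}$ has a density $g_{ac}$. By a theorem of
Berger and Kutlu \cite{BK}, such a mixture lies in $\Q$ exactly when its
characteristic function $\phi$ satisfies $\inf|\phi|>0$.

For infinitely divisible laws, the estimation of $\bar\nu(dx)=x^2\nu(dx)$ was
studied by Neumann and Rei\ss{} \cite{NR} and by Belomestny and Rei\ss{}
\cite{BR}. Their bounds depend on the size of $1/\phi$ and can be parametric when
this function is bounded. Fourier methods for the class $\Q$ were developed by
Panov and Ryabchenko \cite{PR0,PR}. The paper \cite{PR}, which is our starting
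point, treats the model \eqref{model} on the following two classes.
\begin{enumerate}
\item In the class $\mathcal S$, the weight satisfies
$\w\in[\w_{\min},\w_{\max}]\subset(0,1)$, the atoms form a bounded set with
mutual distances at least $2\delta$, and $|g_{ac}|,|g_{ac}'|<C$. The atoms, their
probabilities and $\w$ are estimated from $n$ observations at the rate
$(\log n/n)^{1/2}$ \cite[Theorem~1]{PR}.
\item The class $\mathcal M(C_1,C_2)$ consists of all $\mu\in\Q$ with
$\E X^4\le C_1$ and $|\bar\nu|(\R)\le C_2$. On
$\mathcal S\cap\mathcal M(C_1,C_2)$, the measure $\bar\nu$ and its atomic part
$\bar\nu_d$ are estimated in the Sobolev norm $H^{-1}$ at the rates
$(\log n/n)^{1/4}$ and $(\log n/n)^{1/6}$ \cite[Theorems~3 and~4]{PR}.
\end{enumerate}
To our knowledge these are the best results for this model. They leave open what
the optimal rates are and whether the atoms need to be separated.

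\subsection{Contribution}

We answer both questions. Separation is replaced by the condition that an open
interval of length $2\delta$ contains at most $m$ atoms, so that $m=1$ is the
separated case. The set of atoms may be unbounded, and the density has Sobolev
smoothness $\beta\ge0$. Our main result, Theorem~\ref{thm2}, gives the exact
order of the minimax risk for $\bar\nu$, and Theorem~\ref{thm3} does the same for
$\bar\nu_d$. For the loss and the moment condition of \cite{PR}, the rates are as
follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
 & $\bar\nu$ & $\bar\nu_d$\\ \hline
upper bounds of \cite{PR} ($m=1$) & $(\log n/n)^{1/4}$ & $(\log n/n)^{1/6}$\\ \hline
minimax, $m=1$, $\beta\ge0$ & $n^{-1/2}$ & $n^{-1/2}$\\
minimax, $m\ge2$, $\beta\ge m-1$ & $n^{-1/(2m-2)}$ & $n^{-1/(2m-2)}$\\
minimax, $m\ge2$, $\beta<m-1$ & $(\log n)^{-(m+\beta)/(4(m-1-\beta))}$ & $n^{-1/(2m-2)}$
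\end{tabular}
\end{center}
The densities in $\mathcal S$ have smoothness $\beta=1$ in our sense. At this
smoothness, arbitrarily close pairs of atoms still allow the rate $n^{-1/2}$,
whereas triples slow it down to $1/\log n$. The theorems cover every norm
$H^{-s}$ with $s>1/2$ and moments of every order above two. As a preliminary
step, Theorem~\ref{thm1} removes the logarithm and the conditions on the density
from \cite[Theorem~1]{PR}.

The main difficulty is that our assumptions contain no lower bound for $|\phi|$,
and for $m\ge2$ there is no positive lower bound valid on the whole class. We
therefore prove a bound for the number of frequencies at which $\phi$ can be
small (Lemma~\ref{lem:order}), and construct distributions showing that the
resulting rates cannot be improved.

Several ingredients come from earlier work. The use of $(\log\phi)''$ follows
\cite{NR,BR,PR}. Isolating atoms by convolving $\phi$ with a kernel is the
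central idea of \cite{PR}, and removing frequencies by a compactly supported
convolution is classical for exponential sums (see Haraux \cite{Har}). The
exponent $m-1$ is familiar from super-resolution with clustered nodes
\cite{BDGY,LL}, where Tur\'an's inequality was used by Batenkov and Goldman
\cite{BG}. Detecting atoms by repeated observations is a known device, see Saha
and Ramdas \cite{SR} and the references there. Finally, logarithmic lower bounds
are commonly obtained by hiding a perturbation at frequencies where $\phi$ is
exponentially small, as in \cite{NR}. Here such frequencies have to be produced
without a Gaussian component.

\subsection{Structure}

Section~\ref{sec:prelim} recalls the facts that we quote. The discrete component
is estimated in Section~\ref{sec:mix} and the quasi-L\'evy measures in
Section~\ref{sec:qlm}. Section~\ref{sec:ex} describes the example behind the
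lower bounds, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\F[G](u)=\int e^{\ii ux}G(dx)$ and
\[
\|G\|_{H^t}^2=\frac1{2\pi}\int_\R(1+u^2)^t|\F[G](u)|^2du,\qquad t\in\R.
\]
The space $H^{-s}$ contains all finite measures precisely when $s>1/2$. The
Lebesgue measure of a set $S$ is denoted by $|S|$.

\subsection{Exponential sums}

\begin{lemma}[Ingham \cite{Ing}]\label{lem:ing}
Let the real numbers $\lambda_j$ have mutual distances at least $\delta$, and let
$\sum|a_j|<\infty$. For every $T>0$,
\[
\int_{-T}^T\Bigl|\sum_ja_je^{\ii\lambda_ju}\Bigr|^2du\le C(\delta,T)\sum_j|a_j|^2 .
\]
If $T>\pi/\delta$, the reverse inequality holds with a constant $c(\delta,T)>0$.
\end{lemma}

\begin{lemma}[Nazarov \cite{Naz}]\label{lem:naz}
There is an absolute constant $A\ge1$ with the following property. If
$P(u)=\sum a_je^{\ii\lambda_ju}$ has real frequencies and at most $m$ terms, and
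$S$ is a subset of positive measure of a bounded interval $I$, then
$\sup_I|P|\le(A|I|/|S|)^{m-1}\sup_S|P|$.
\end{lemma}

The subset of $S$ on which $|P|^2\le2|S|^{-1}\int_S|P|^2$ has measure at least
$|S|/2$. Applying Lemma~\ref{lem:naz} to this subset gives
\begin{equation}\label{naz2}
\int_S|P(u)|^2du\ge\frac{|S|}2\Bigl(\frac{|S|}{2A|I|}\Bigr)^{2(m-1)}\sup_I|P|^2 .
\end{equation}

\subsection{Rational-infinitely divisible distributions}

\begin{proposition}[{\cite[Theorem~2.2 and the proof of Theorem~2.1]{BK}}]\label{prop}
A distribution \eqref{model} belongs to $\Q$ if and only if $\inf_\R|\phi|>0$. In
this case $\phi=e^\psi$, where
\[
\psi(u)=\ii\gamma u+\int_{\R\setminus\{0\}}
\bigl(e^{\ii ux}-1-\ii ux\,\I\{|x|\le1\}\bigr)\nu(dx),\qquad\gamma\in\R .
\]
Moreover, $\mu_d\in\Q$, and its quasi-L\'evy measure $\nu_d$ is the atomic part
of $\nu$.
\end{proposition}

If $\bar\nu(dx)=x^2\nu(dx)$ has finite total variation, it follows that
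\begin{equation}\label{psi2}
\psi''=-\F[\bar\nu],\qquad \sup_\R|\psi''|\le|\bar\nu|(\R).
\end{equation}
In the other direction, a probability law whose characteristic function is
$\exp\{\int(e^{\ii ux}-1)\nu(dx)\}$ with a finite signed measure $\nu$ belongs to
$\Q$, since this function is a quotient of two compound Poisson characteristic
functions. An atom of $\nu$ at zero plays no role.

To produce such representations we use the logarithmic series, as in \cite{LPS}.
The norm $\|\Lambda\|_*=\int(1+|x|)^2|\Lambda|(dx)$ on signed measures is
submultiplicative under convolution. If $\|\Lambda\|_*\le1/2$, then
$\widetilde\Lambda=\sum_{j\ge1}(-1)^{j+1}\Lambda^{*j}/j$ satisfies
\begin{equation}\label{logseries}
\frac{1+\F[\Lambda](u)}{1+\Lambda(\R)}
=\exp\Bigl\{\int(e^{\ii ux}-1)\widetilde\Lambda(dx)\Bigr\},\qquad
\|\widetilde\Lambda-\Lambda\|_*\le\|\Lambda\|_*^2 .
\end{equation}

\section{Inference for mixtures of type (\ref{model})}\label{sec:mix}

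Let $X_1,\dots,X_n$ be independent with law $\mu$. Denote the atoms by $x_j$,
and put $p_j=\mu_d\{x_j\}$ and $\p_j=\w p_j$. Fix an integer $m\ge1$ and numbers
$\delta>0$, $\w_{\min}\in(0,1)$. We assume the following.
\begin{enumerate}
\item[(A1)] $\w\ge\w_{\min}$, and every open interval of length $2\delta$
contains at most $m$ atoms.
\end{enumerate}
Listing the atoms in increasing order and taking every $m$-th one, we split them
into $m$ sets, in each of which the mutual distances are at least $2\delta$.

\subsection{Estimation approach}

Let $N(x)$ be the number of observations equal to $x$, and set
\[
\widehat\p(x)=\frac{N(x)}n\,\I\{N(x)\ge2\},\qquad
\widehat\w=\sum_x\widehat\p(x),\qquad
\widehat\phi_d(u)=\sum_x\frac{\widehat\p(x)}{\widehat\w}e^{\ii ux},
\]
with $0/0=0$. Almost surely every repeated value is an atom, so the detected
atoms are located without error. We write $\widehat\p_j=\widehat\p(x_j)$ and
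$\widehat p_j=\widehat\p_j/\widehat\w$.

\subsection{Convergence rates}

\begin{theorem}\label{thm1}
Assume {\rm(A1)} and $\sum_j|x_j|\p_j\le C$. Then
\[
\E\Bigl(\sum_j|\widehat\p_j-\p_j|^2\Bigr)^{1/2}+\E|\widehat\w-\w|
+\E\Bigl(\sum_j|\widehat p_j-p_j|^2\Bigr)^{1/2}\le\frac{C'}{\sqrt n},
\]
where $C'$ depends only on $m,\delta,\w_{\min}$ and $C$.
\end{theorem}

We do not discuss the estimation of $g_{ac}$, for which see \cite{SR}.

\section{Inference for quasi-L\'evy measures}\label{sec:qlm}

Fix in addition $\beta\ge0$, $\alpha>2$ and $C_0,C_1,C_2>0$. Let
$\cC=\cC_{m,\beta,\alpha}$ be the class of all $\mu\in\Q$ of the form
\eqref{model} that satisfy (A1) and
\begin{enumerate}
\item[(A2)] $\|(1-\w)(1+x^2)^{-1}g_{ac}(x)\|_{H^\beta}\le C_0$;
\item[(A3)] $\E|X_1|^\alpha\le C_1$ and $|\bar\nu|(\R)\le C_2$.
\end{enumerate}
Because of the weight in (A2), the bounds $|g_{ac}|,|g_{ac}'|<C$ imply (A2) with
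$\beta=1$ and $C_0$ a multiple of $C$. Hence
\begin{equation}\label{incl}
\mathcal S\cap\mathcal M(C_1,C_2)\subset\cC_{1,1,4}.
\end{equation}

\subsection{Estimation approach}

For a twice differentiable function $f$, let $\Psi[f]=f''/f-(f'/f)^2$ where
$f\ne0$, and $\Psi[f]=0$ elsewhere. Choose any constant $B\ge C_2$, and let $\Pi$
be the nearest-point projection of the complex plane onto the disc
$\{|z|\le B\}$. With $\widehat\phi(u)=n^{-1}\sum_ke^{\ii uX_k}$, we estimate
$\bar\nu$ and $\bar\nu_d(dx)=x^2\nu_d(dx)$ by
\begin{equation}\label{est}
\widehat{\bar\nu}=-\F^{-1}\bigl[\Pi\Psi[\widehat\phi]\bigr],\qquad
\widehat{\bar\nu}_d=-\F^{-1}\bigl[\Pi\Psi[\widehat\phi_d]\bigr].
\end{equation}
These are inverse Fourier transforms of bounded functions, so they belong to
$H^{-s}$ for every $s>1/2$. No bandwidth is needed.

\subsection{Convergence rates}

From now on, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend
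only on $s$, $B$ and the parameters of $\cC$. Put
\[
\eps_n=n^{-\min\{1/2,\,1-2/\alpha\}},\qquad
\theta=\frac{2(m-1-\beta)}{2m-1}<1,
\]
and read $s/(m-1)$ as $+\infty$ when $m=1$. The infima below run over all
estimators with values in $H^{-s}$.

\begin{theorem}\label{thm2}
Let $s>1/2$, and define
\[
\cR_n=\begin{cases}
\eps_n^{\min\{1,\,s/(m-1)\}},&\beta\ge m-1,\\[3pt]
(\log n)^{1/4-s/(2\theta)},&\beta<m-1.
\end{cases}
\]
Then, for all sufficiently large $n$,
\[
\cR_n\lesssim\inf_{T_n}\sup_{\mu\in\cC}\E\|T_n-\bar\nu\|_{H^{-s}}
\le\sup_{\mu\in\cC}\E\|\widehat{\bar\nu}-\bar\nu\|_{H^{-s}}\lesssim\cR_n .
\]
\end{theorem}

The rate for the atomic part does not depend on the smoothness of the density.

\begin{theorem}\label{thm3}
Let $s>1/2$ and $\cR_n^d=\eps_n^{\min\{1,\,s/(m-1)\}}$. For every $\beta\ge0$
and all sufficiently large $n$,
\[
\cR_n^d\lesssim\inf_{T_n}\sup_{\mu\in\cC}\E\|T_n-\bar\nu_d\|_{H^{-s}}
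\le\sup_{\mu\in\cC}\E\|\widehat{\bar\nu}_d-\bar\nu_d\|_{H^{-s}}\lesssim\cR_n^d .
\]
The upper bound holds without {\rm(A2)}.
\end{theorem}

We next return to the setting of \cite{PR}. With the bandwidth recommended
there, the estimator of that paper is
$\check\nu=-\F^{-1}\bigl[\Psi[\widehat\phi]\,\F[k](\cdot/n)\bigr]$. Here $k$ is a
probability density with $\int|x|^{1/2}k(x)dx<\infty$ and $\F[k]$ supported in
$[-1,1]$.

\begin{corollary}\label{cor}
The following statements hold uniformly on $\mathcal S\cap\mathcal M(C_1,C_2)$.
\begin{enumerate}
\item[(i)] For every $s>1/2$, both estimators \eqref{est} have $H^{-s}$-risk
$O(n^{-1/2})$. This rate is minimax on the class, provided that $C,C_1,C_2$ are
large enough.
\item[(ii)] $\|\check\nu-\bar\nu\|_{H^{-1}}=O_{\mathbb P}(n^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{remark}
For one fixed $\mu\in\cC$ we have $\inf|\phi|>0$, and the proof of
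Theorem~\ref{thm2} gives the risk $O(\eps_n)$ with a constant depending on $\mu$.
The slower rates describe the worst case over the class. The proof of
\cite[Theorem~3]{PR} also uses that $\inf|\phi|>0$ for each $\mu$.
Lemma~\ref{lem:order} shows that for $m=1$ this holds uniformly.
\end{remark}

\section{An example}\label{sec:ex}

For an integer $k\ge1$ and $h,b>0$, let $\mu_*=\mu_{k,h,b}$ be the binomial law
on $\{0,h,\dots,kh\}$ with characteristic function
\[
\phi_*(u)=\Bigl(\frac{1+e^{h(\ii u-b)}}{1+e^{-bh}}\Bigr)^k .
\]
Expanding the logarithm shows that $\mu_*\in\Q$, with
\begin{equation}\label{binnu}
\nu_*=k\sum_{j\ge1}\frac{(-1)^{j+1}}je^{-bhj}\delta_{jh},\qquad
|\bar\nu_*|(\R)=\frac{kh^2}{4\sinh^2(bh/2)}\le\frac k{b^2}.
\end{equation}
The function $1/\phi_*$ is the Fourier transform of
$\mu_*^{-1}=(1+e^{-bh})^k\bigl(\sum_{j\ge0}(-1)^je^{-bhj}\delta_{jh}\bigr)^{*k}$,
and
\begin{equation}\label{bininv}
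\|\mu_*^{-1}\|_*\le\Bigl(2\sum_{j\ge0}e^{-bhj}(1+jh)^2\Bigr)^k .
\end{equation}
The right-hand side is finite, and it is $O(h^{-k})$ as $h\to0$ with $b$ fixed.
Finally,
\begin{equation}\label{dip}
\phi_*(\pi/h+v)=\Bigl(\frac{1-e^{-h(b-\ii v)}}{1+e^{-bh}}\Bigr)^k .
\end{equation}

This example explains the rates informally. Take $k=m-1$ and $U=\pi/h$. By
\eqref{dip}, $\phi_*$ has size $(b/U)^{m-1}$ on a window of width $b$ around $U$.
For fixed $b$ this is below the noise level when $U^{-(m-1)}\approx\eps_n$, and
losing the window costs $U^{-s}\approx\eps_n^{s/(m-1)}$. The absolutely
continuous part can make matters worse by cancelling $\phi_*$ on the window.
This requires a squared $H^\beta$-norm of order
$b(b/U)^{2m-2}U^{2\beta}=(bU^{-\theta})^{2m-1}$. Windows of growing width can
therefore be cancelled exactly when $\theta>0$, that is, when $\beta<m-1$.

\section{Proofs}\label{sec:proofs}

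Throughout this section $\kappa=m-1$, so that
$\theta=2(\kappa-\beta)/(2\kappa+1)$.

\subsection{Some results for characteristic functions}

Let $\mu\in\cC$. The sensitivity of $\psi''(u)$ to errors in $\phi$ will be
measured by the even continuous function
\[
\Gamma(u)=\frac{(1+|\psi'(u)|)^2}{|\phi(u)|}.
\]
For $k\in\Z$ and $t\ge0$, put $I_k=[k-\frac12,k+\frac12]$ and
\[
\Gamma_k=\max_{I_k}\Gamma,\qquad
\Phi(t)^2=\sum_{k\in\Z}(1+|k|)^{-2s}\min\{1,t\Gamma_k\}^2 .
\]
By \eqref{psi2} and (A3), $|\psi''|\le C_2$ and $|\psi'(u)|\lesssim1+|u|$. The
function $f=-\log|\phi|$ is non-negative, and
$f(u_0+v)+f(u_0-v)\le2f(u_0)+C_2v^2$. Dropping $f(u_0-v)$, we obtain
\begin{equation}\label{crude}
\Gamma(u)\lesssim(1+|u|)^2\,|\phi(u_0)|^{-2}\,e^{C_2(u-u_0)^2},
\qquad u,u_0\in\R .
\end{equation}

The first lemma extracts a single cluster of atoms.

\begin{lemma}\label{lem:kernel}
Let $T=4\pi(m+1)/\delta$. There is a function $K\in C^2(\R)$, supported in
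$[-T,T]$ and with $\|K\|_{C^2}\lesssim1$, such that $K*\phi=P+R$, where
\[
P(u)=\sum_ja_je^{\ii ux_j},\qquad
\int_\R(1+|u|)^{2\beta}|R(u)|^2du\lesssim1 .
\]
The sum $P$ has at most $m$ terms, $a_j\ge0$ and $\sum a_j\lesssim1$. With a
suitable numbering of the atoms, $a_0\gtrsim1$.
\end{lemma}

\begin{proof}
By (A3) and Markov's inequality, an interval $[-M,M]$ with $M\lesssim1$ carries
atomic mass at least $\w_{\min}/2$. It contains at most $m(M/\delta+1)$ atoms.
Hence one of them, denoted by $x_0$, has $|x_0|\lesssim1$ and $\p_0\gtrsim1$.

Split the atoms outside $(x_0-\delta,x_0+\delta)$ into sets
$\mathcal X_1,\dots,\mathcal X_m$ with mutual distances at least $2\delta$ in
each set. Let $T_0=2\pi/\delta$. Lemma~\ref{lem:ing} applies to
$\mathcal X_l\cup\{x_0\}$. It shows that the coefficient of $e^{-\ii x_0v}$ is a
linear functional of norm $\lesssim1$ on the span of
$\{e^{-\ii xv}:x\in\mathcal X_l\cup\{x_0\}\}$ in $L^2[-T_0,T_0]$. The Riesz
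representation theorem gives a function $K_l$, supported in $[-T_0,T_0]$, with
\[
\|K_l\|_{L^2}\lesssim1,\qquad\F[K_l](-x_0)=1,\qquad
\F[K_l](-x)=0\quad(x\in\mathcal X_l).
\]
Let $K_0(v)=e^{\ii x_0v}\zeta_0(v)$, where $\zeta_0$ is a fixed smooth
probability density supported in $(-T_0,T_0)$. Define $K$ as the convolution of
the $2(m+1)$ functions $K_l(v)$ and $\overline{K_l(-v)}$, $l=0,\dots,m$. It is
supported in $[-T,T]$. Placing the derivatives on $K_0$ shows that
$\|K\|_{C^2}\lesssim1$.

The function $\F[K](-x)=\prod_l|\F[K_l](-x)|^2$ is non-negative, equals $1$ at
$x_0$, and vanishes at all atoms outside $(x_0-\delta,x_0+\delta)$. Therefore
$P=K*\F[\w\mu_d]$ has the stated properties, with $a_j=\p_j\F[K](-x_j)$.

Let $g(x)=(1-\w)(1+x^2)^{-1}g_{ac}(x)$. Then
$\F[(1-\w)\mu_{ac}]=\F[g]-\F[g]''$, and integration by parts gives
$R=(K-K'')*\F[g]$. Since $1+|u|\le(1+T)(1+|u-v|)$ for $|v|\le T$, the bound for
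$R$ follows from Young's inequality and (A2).
\end{proof}

Next we show that a large value of $\Gamma$ at one point makes $K*\phi$ small on
a whole interval.

\begin{lemma}\label{lem:local}
Let $\ell>0$. For every $u\in\R$, one of the intervals $[u+T,u+T+\ell]$ and
$[u-T-\ell,u-T]$, denoted by $J(u)$, satisfies
\[
\sup_{J(u)}|K*\phi|\le A_\ell/\Gamma(u).
\]
The constant $A_\ell$ depends only on $\ell$ and the parameters of $\cC$.
\end{lemma}

\begin{proof}
Put $z=\psi'(u)$ and write $\phi(u+v)=\phi(u)e^{zv+\rho(v)}$, where
$\rho(0)=\rho'(0)=0$ and $|\rho''|\le C_2$. Suppose that
$\operatorname{Re}z\le0$. For $y\in[T,T+\ell]$,
\[
K*\phi(u+y)=\phi(u)\int_\R e^{zv}\chi(v)dv,\qquad\chi(v)=K(y-v)e^{\rho(v)} .
\]
The function $\chi\in C^2(\R)$ is supported in $[0,2T+\ell]$, where
$|e^{zv}|\le1$. Its $C^2$-norm is bounded in terms of $\ell$ and the parameters.
Integrating by parts twice, we get
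\[
(1+|z|^2)\Bigl|\int_\R e^{zv}\chi(v)dv\Bigr|\le\|\chi\|_{L^1}+\|\chi''\|_{L^1},
\]
which proves the claim. If $\operatorname{Re}z>0$, take $y\in[-T-\ell,-T]$
instead.
\end{proof}

In the next two lemmas, $U$ runs over the powers of two. Let
$\cD_U=\Z\cap(U/2,U]$, and let $\Gamma_{U,1}\ge\dots\ge\Gamma_{U,U/2}$ be the
numbers $\Gamma_k$, $k\in\cD_U$, in decreasing order.

\begin{lemma}\label{lem:order}
There is a power of two $U_0\lesssim1$ such that the following holds for
$U\ge U_0$.
\begin{enumerate}
\item[(i)] If $\beta\ge\kappa$, there are numbers $L(U)\in[1,4U]$ with
$\sum_{U\ge U_0}L(U)/U\lesssim1$ and
\[
\Gamma_{U,r}\lesssim\min\{L(U),U/r\}^{\kappa},\qquad1\le r\le U/2 .
\]
\item[(ii)] If $\beta<\kappa$, there are integers $r_U\lesssim U^\theta$ and a
positive constant $A'\lesssim1$ with
\[
\Gamma_{U,r}\lesssim(U/r)^\kappa\quad(r_U\le r\le U/2),\qquad
\Gamma_{U,1}\le\exp\{A'U^{2\theta}\}.
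\]
\end{enumerate}
Moreover, $\Gamma_k\lesssim1$ for $|k|\le U_0$. In particular,
$\sup_\R\Gamma\lesssim1$ if $m=1$.
\end{lemma}

\begin{proof}
The bound for $|k|\le U_0$ follows from \eqref{crude} with $u_0=0$. The rest of
the proof has four steps.

\smallskip\noindent\emph{1. A lower bound for $K*\phi$.}
Let $U\ge1$, let $I\subset[-2U,2U]$ be an interval with $\sup_I|P|\ge a_0/2$, and
let $S\subset I\cap[U/4,2U]$ have positive measure. We have
$|P|^2\le2|K*\phi|^2+2|R|^2$ and $\int_S|R|^2\lesssim U^{-2\beta}$. By
\eqref{naz2},
\[
c\,|S|\Bigl(\frac{|S|}{|I|}\Bigr)^{2\kappa}\le|S|\sup_S|K*\phi|^2+U^{-2\beta},
\]
where $c>0$ depends only on the parameters. Fix $\ell\ge1$ with
$c\,4^{-2\kappa}\ell^{2\kappa+1}\ge2$. If $|S|\ge\ell U^\theta$, the left-hand
side is at least $2U^{\theta(2\kappa+1)-2\kappa}=2U^{-2\beta}$, so the last term
can be absorbed. Thus
\begin{equation}\label{key}
\sup_S|K*\phi|\gtrsim(|S|/|I|)^\kappa\qquad\text{if }|S|\ge\ell U^\theta .
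\end{equation}
We use Lemma~\ref{lem:local} with this $\ell$, and take $U_0\ge4(T+\ell+1)$.

\smallskip\noindent\emph{2. The bound $(U/r)^\kappa$.}
Take $r$ indices $k\in\cD_U$ with $\Gamma_k\ge\Gamma_{U,r}$. For each of them
choose $u_k\in I_k$ with $\Gamma(u_k)=\Gamma_k$, and let $S$ be the union of the
intervals $J(u_k)$. Then $S\subset[U/4,2U]$, and each point lies in at most
$2T+2\ell+2$ of these intervals. Hence
\[
|S|\ge\ell\max\Bigl\{1,\frac r{2T+2\ell+2}\Bigr\},\qquad
\sup_S|K*\phi|\lesssim1/\Gamma_{U,r}.
\]
Since $P(0)\ge a_0$, we may apply \eqref{key} with $I=[-2U,2U]$. If
$\theta\le0$, this gives $\Gamma_{U,r}\lesssim(U/r)^\kappa$ for all $r$. If
$\theta>0$, it gives the same bound for
$r\ge r_U:=\lceil(2T+2\ell+2)U^\theta\rceil$.

\smallskip\noindent\emph{3. End of the proof of (i).}
For the frequencies of $P$, put $y_j=x_j-x_0$, and define
\[
L(U)=\min\Bigl\{4U,\ \ell+\frac4{a_0}\sum_{j:\,|y_j|>1/(2U)}\frac{a_j}{|y_j|}\Bigr\}.
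\]
Summing a geometric series for each $j$ gives
$\sum_UL(U)/U\le2\ell+16a_0^{-1}\sum_ja_j\lesssim1$.

Every interval $I\subset[-2U,2U]$ of length $L(U)$ satisfies
$\sup_I|P|\ge a_0/2$. If $L(U)=4U$, this is clear because $0\in I$. Otherwise,
note that $\cos(uy_j)\ge0$ on $I$ whenever $|y_j|\le1/(2U)$, so that
\[
\frac1{|I|}\int_I\operatorname{Re}\bigl(e^{-\ii ux_0}P(u)\bigr)du
\ge a_0-\frac2{|I|}\sum_{j:\,|y_j|>1/(2U)}\frac{a_j}{|y_j|}\ge\frac{a_0}2 .
\]
For $r=1$, the set $S$ of Step~2 is an interval of length $\ell\le L(U)$, so it
lies in such an $I$. As $\theta\le0$, \eqref{key} gives
$\Gamma_{U,1}\lesssim L(U)^\kappa$.

\smallskip\noindent\emph{4. End of the proof of (ii).}
Since $\theta<1$, we can enlarge $U_0$ so that $r_U\le U/2$. Any $r_U$
consecutive elements of $\cD_U$ include an index $k'$ with
$\Gamma_{k'}\le\Gamma_{U,r_U}\lesssim U^\kappa$. Hence each $u\in I_k$,
$k\in\cD_U$, is within distance $r_U$ of a point $k'$ with
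$|\phi(k')|^{-1}\lesssim U^\kappa$. By \eqref{crude} with $u_0=k'$, we get
$\log\Gamma(u)\lesssim\log U+r_U^2\lesssim U^{2\theta}$.
\end{proof}

\begin{lemma}\label{lem:Phi}
For $0<t\le1/2$,
\[
\Phi(t)\lesssim\begin{cases}
t^{\min\{1,\,s/\kappa\}},&\beta\ge\kappa,\\[2pt]
(\log(1/t))^{1/4-s/(2\theta)},&\beta<\kappa.
\end{cases}
\]
\end{lemma}

\begin{proof}
If $\kappa=0$, then $\Gamma\lesssim1$ and the claim is immediate. Let
$\kappa\ge1$ and $V=t^{-1/\kappa}$. Since $\Gamma$ is even,
\[
\Phi(t)^2\lesssim t^2+\sum_{U\ge U_0}U^{-2s}\sum_r\min\{1,t\Gamma_{U,r}\}^2 .
\]
For every $M>0$,
\begin{equation}\label{sumr}
\sum_{r\ge1}\min\{M,U/r\}^{2\kappa}
\le\int_0^\infty\min\{M,U/r\}^{2\kappa}dr\le2UM^{2\kappa-1}.
\end{equation}

Let $\beta\ge\kappa$. Lemma~\ref{lem:order}(i) gives
$\min\{1,t\Gamma_{U,r}\}\lesssim t\min\{V,L(U),U/r\}^\kappa$, and so
\[
\Phi(t)^2\lesssim t^2+t^2\sum_{U\ge U_0}U^{1-2s}\min\{V,L(U)\}^{2\kappa-1}.
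\]
If $s\ge\kappa$, the last sum is at most
$\sum(L(U)/U)^{2\kappa-1}\lesssim\sum L(U)/U\lesssim1$. If $s<\kappa$, it is
bounded by a multiple of
\[
\sum_{U_0\le U\le V}U^{2\kappa-2s}+V^{2\kappa-1}\sum_{U>V}U^{1-2s}
\lesssim V^{2\kappa-2s}=t^{2s/\kappa-2}.
\]

Let $\beta<\kappa$, and define $W$ by $\exp\{A'W^{2\theta}\}=t^{-1/2}$. We use
Lemma~\ref{lem:order}(ii). By \eqref{sumr} with $M=V$, the terms with $r\ge r_U$
contribute $\lesssim Ut^{1/\kappa}$ to the sum over $r$. The remaining terms
contribute $\lesssim tU^\theta$ if $U\le W$, and $\lesssim U^\theta$ if $U>W$.
Since $\theta<1<2s$,
\[
\Phi(t)^2\lesssim t^{1/\kappa}+W^{\theta-2s}
\lesssim(\log(1/t))^{1/2-s/\theta}.\qedhere
\]
\end{proof}

The last lemma converts these estimates into risk bounds.

\begin{lemma}\label{lem:risk}
Let $\widetilde\phi$ be a random $C^2$ function, and put
$\cE=\sum_{l=0}^2|\widetilde\phi^{(l)}-\phi^{(l)}|$. Let $t>0$. Suppose that
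$\cE(u)\le\cE_1(u)+Z$ with $\cE_1,Z\ge0$ and
\[
\sup_k\E\int_{I_k}\cE_1(u)^2du\lesssim t^2,\qquad\E Z\lesssim t .
\]
Then
$\E\bigl\|\F^{-1}\bigl[\Pi\Psi[\widetilde\phi]-\psi''\bigr]\bigr\|_{H^{-s}}\lesssim\Phi(t)$.
\end{lemma}

\begin{proof}
Let $\xi=\widetilde\phi-\phi$ and $\Delta=\xi/\phi$. Then
\[
\Delta'=\frac{\xi'-\xi\psi'}\phi,\qquad
\Delta''=\frac{\xi''-2\xi'\psi'+\xi((\psi')^2-\psi'')}\phi,
\]
so that $|\Delta|,|\Delta'|\le\Gamma\cE$ and $|\Delta''|\le(1+C_2)\Gamma\cE$.
Wherever $|\Delta|\le1/2$,
\begin{equation}\label{expand}
|\Psi[\widetilde\phi]-\psi''|
=\Bigl|\frac{\Delta''}{1+\Delta}-\Bigl(\frac{\Delta'}{1+\Delta}\Bigr)^2\Bigr|
\le2|\Delta''|+4|\Delta'|^2 .
\end{equation}
The projection $\Pi$ does not increase distances and fixes $\psi''(u)$. We use
\eqref{expand} where $\Gamma\cE\le1/2$ and the trivial bound $2B$ elsewhere.
This gives
\[
|\Pi\Psi[\widetilde\phi]-\psi''|\lesssim\min\{1,\Gamma\cE\}
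\le\min\{1,\Gamma\cE_1\}+\min\{1,\Gamma Z\}.
\]
Since $\E\int_{I_k}\min\{1,\Gamma\cE_1\}^2du\lesssim\min\{1,t\Gamma_k\}^2$, the
first term contributes $\lesssim\Phi(t)$ to the expected norm. The second
contributes $\lesssim\E\Phi(Z)\le\E(1+Z/t)\Phi(t)\lesssim\Phi(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

The count $N_j=N(x_j)$ is binomial with parameters $n$ and $\p_j$, and
$\widehat\p_j=(N_j-\I\{N_j=1\})/n$. As $\mathbb P\{N_j=1\}\le n\p_j$, we have
$\E(\widehat\p_j-\p_j)^2\le4\p_j/n$. Also
$\widehat\p_j^{\,2}\le2N_j(N_j-1)/n^2$, so
$\E(\widehat\p_j-\p_j)^2\le\E\widehat\p_j^{\,2}+\p_j^2\le3\p_j^2$. Thus
\begin{equation}\label{pj}
\E(\widehat\p_j-\p_j)^2\le4\min\{\p_j/n,\ \p_j^2\},
\end{equation}
and summation over $j$ bounds the first term.

The sum $\sum_jN_j$ is binomial with parameters $n$ and $\w$, and
$\p_j(1-\p_j)^{n-1}\le1/n$. Splitting the atoms at $|x_j|=\sqrt n$, we get
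\[
\E|\widehat\w-\w|\le\frac1{2\sqrt n}+\sum_j\p_j(1-\p_j)^{n-1}
\le\frac1{2\sqrt n}+\frac{m(\sqrt n/\delta+1)}n+\frac C{\sqrt n}.
\]
The third term is bounded by means of the identity
$\w(\widehat p_j-p_j)=\widehat\p_j-\p_j+\widehat p_j(\w-\widehat\w)$ and the
inequality $\sum_j\widehat p_j^{\,2}\le1$.\qed

\subsection{Proof of Theorem \ref{thm2}}

\noindent\textbf{1. The upper bound.}
We apply Lemma~\ref{lem:risk} with $\widetilde\phi=\widehat\phi$ and $t=\eps_n$.
For every $u$,
\[
\E|\widehat\phi^{(l)}(u)-\phi^{(l)}(u)|^2\le\E|X_1|^{2l}/n .
\]
This is $\lesssim\eps_n^2$ for $l=0,1$. If $\alpha\ge4$, the same holds for
$l=2$, and we take $Z=0$. If $\alpha<4$, split the summands $X_k^2e^{\ii uX_k}$
according to whether $|X_k|\le n^{1/\alpha}$. The average of the truncated parts
has variance at most $C_1n^{4/\alpha-2}=C_1\eps_n^2$. The centred average of the
remaining parts is bounded, uniformly in $u$, by
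\[
Z=\frac1n\sum_{k=1}^nX_k^2\,\I\{|X_k|>n^{1/\alpha}\}
+\E\bigl[X_1^2\,\I\{|X_1|>n^{1/\alpha}\}\bigr],
\]
and $\E Z\le2C_1\eps_n$. By Lemmas~\ref{lem:risk} and~\ref{lem:Phi}, the risk is
$\lesssim\Phi(\eps_n)\lesssim\cR_n$.

\medskip\noindent\textbf{2. The polynomial lower bound.}
We use Le Cam's two-point method \cite[Chapter~2]{Tsy}. Let $\mu_0,\mu_1\in\cC$,
and suppose that the total variation distance between $\mu_0^{\otimes n}$ and
$\mu_1^{\otimes n}$ is at most $1/2$. Integrating the triangle inequality against
the minimum of these two measures shows that every estimator satisfies
\begin{equation}\label{lecam}
\max_{j=0,1}\E_{\mu_j}\|T_n-\bar\nu_j\|_{H^{-s}}
\ge\tfrac14\|\bar\nu_1-\bar\nu_0\|_{H^{-s}} .
\end{equation}

Let $\mu_0=\mu_{k,h,b}$ with $k\le m$, where the parameters are chosen below.
With $c_0=\min\{C_1/2,2^{-m}\}$, put
\[
\mu_1=\frac{\mu_0+\tau\delta_y}{1+\tau},\qquad
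(\tau,y)=\begin{cases}(c_0n^{-1/2},\,0),&\alpha\ge4,\\
(c_0n^{-1},\,n^{1/\alpha}),&\alpha<4.\end{cases}
\]
Then $t_n:=\tau(1+y)^2\asymp\eps_n$ and $\tau y^\alpha\le C_1/2$. If $\alpha<4$,
the distance between the product measures is at most $n\tau\le1/2$. If
$\alpha\ge4$, then $\chi^2(\mu_1,\mu_0)\le\tau^2/\mu_0\{0\}\le2^m\tau^2\le1/(2n)$,
and the distance is at most $\frac12(e^{1/2}-1)^{1/2}<1/2$.

Let $\Lambda=\tau\delta_y*\mu_0^{-1}$. Then $\Lambda(\R)=\tau$,
$\|\Lambda\|_*\le t_n\|\mu_0^{-1}\|_*$ and
$\phi_1=\phi_0(1+\F[\Lambda])/(1+\tau)$. If $\|\Lambda\|_*\le1/2$, then
\eqref{logseries} shows that $\mu_1\in\Q$ and
\begin{align}
|\bar\nu_1|(\R)&\le|\bar\nu_0|(\R)+2\|\Lambda\|_*,\label{pert1}\\
|\F[\bar\nu_1-\bar\nu_0](u)|&\ge\tau\bigl|(e^{\ii uy}/\phi_0(u))''\bigr|
-\|\Lambda\|_*^2 .\label{pert2}
\end{align}
Both laws are discrete, so (A2) holds trivially. We make two choices of $\mu_0$.

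\smallskip\noindent(a) Take $k=1$ and $h=2\delta$. Fix $b$ so large that
$|\bar\nu_0|(\R)\le C_2/2$ and $\int|x|^\alpha d\mu_0\le C_1/2$. Then
$\|\Lambda\|_*\lesssim\eps_n$, and $\mu_0,\mu_1\in\cC$ for large $n$. The
function $1/\phi_0$ is smooth, periodic and non-constant, so its second
derivative is bounded away from zero on some interval. Also $|1/\phi_0|\ge1$. On
that interval we therefore have $|(e^{\ii uy}/\phi_0)''|\gtrsim(1+y)^2$, both for
$y=0$ and for all large $y$. By \eqref{pert2},
$\|\bar\nu_1-\bar\nu_0\|_{H^{-s}}\gtrsim\eps_n$ for large $n$.

\smallskip\noindent(b) Let $m\ge2$. Take $k=\kappa$, $b=(2\kappa/C_2)^{1/2}$ and
$h=(t_n/\lambda)^{1/\kappa}\to0$, where $\lambda>0$ is a small constant. By
\eqref{binnu}, $|\bar\nu_0|(\R)\le C_2/2$. By \eqref{bininv},
$\|\Lambda\|_*\le c_1\lambda$ for large $n$, with $c_1$ independent of $\lambda$.
By \eqref{dip},
\[
\frac{h^\kappa}{\phi_0(\pi/h+v)}\longrightarrow\frac{2^\kappa}{(b-\ii v)^\kappa}
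\qquad\text{in }C^2[-1,1].
\]
Neither the limit nor its second derivative vanishes on $[-1,1]$. Since either
$y=0$ or $y\to\infty$, it follows that for large $n$
\[
\tau\bigl|(e^{\ii uy}/\phi_0(u))''\bigr|\ge c_2\tau(1+y)^2h^{-\kappa}=c_2\lambda,
\qquad|u-\pi/h|\le1,
\]
with $c_2>0$ independent of $\lambda$. Fix $\lambda$ with
$c_1\lambda\le\min\{1/2,C_2/4\}$ and $c_1^2\lambda\le c_2/2$. For large $n$, both
laws belong to $\cC$ by \eqref{pert1}, and \eqref{pert2} gives
$\|\bar\nu_1-\bar\nu_0\|_{H^{-s}}\gtrsim h^s\asymp\eps_n^{s/\kappa}$.

\smallskip
Together with \eqref{lecam}, (a) and (b) prove the lower bound
$\eps_n^{\min\{1,s/\kappa\}}$ for every $\beta\ge0$.

\medskip\noindent\textbf{3. The logarithmic lower bound.}
Let $0\le\beta<\kappa$, so that $0<\theta<1$. For a small constant $\lambda>0$,
put
\[
N=2\log n,\qquad b=(N/\lambda)^{1/2},\qquad U=(b/\lambda)^{1/\theta},\qquad
\eta=b/U .
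\]
Then $b\to\infty$ and $\eta\to0$. Throughout this step $n$ is large, and in
(a)--(c) the implied constants do not depend on $\lambda$. Let
$\mu_*=\mu_{\kappa,\pi/U,b}$, and fix an even integer $q>\alpha+1$. By
\eqref{dip},
\begin{equation}\label{Veta}
\phi_*(U+bt)=\eta^\kappa V_\eta(t),\qquad
V_\eta(t)\longrightarrow\bigl(\pi(1-\ii t)/2\bigr)^\kappa\quad\text{in }C^q[-2,2].
\end{equation}

\smallskip\noindent(a) \emph{Auxiliary functions.}
Let $\zeta\colon\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and
supported in $[-2,2]$. With $M=N^{1/4}$, define for $j=0,1$
\[
F_j(t)=\frac1{1-(1-1/M)\zeta(t)}-1+N\zeta(2t)+jN\zeta(4t),\qquad
G_j=1-e^{-F_j}.
\]
These functions are smooth, even and supported in $[-2,2]$. We claim that
\begin{equation}\label{FG}
\|F_j\|_{C^3}\lesssim N,\qquad\|G_j\|_{C^q}\lesssim1,\qquad
\|G_1-G_0\|_{C^q}\lesssim N^qe^{-N}.
\end{equation}
The first bound holds because the denominator in $F_j$ is at least $1/M$ and
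$M^4=N$. For the second, consider two regions. On $\{|t|\ge1\}$, the function
$e^{-F_j}$ is the composition of this denominator with $z\mapsto e^{1-1/z}$, and
every derivative of the latter is bounded on $(0,1]$. On $\{|t|\le1\}$, we have
$e^{-F_j}=e^{1-M}e^{-N\zeta(2t)-jN\zeta(4t)}$, whose derivatives up to order $q$
are $\lesssim N^qe^{-M}\lesssim1$. For the third bound, note that
$G_1-G_0=e^{-F_0}(1-e^{-N\zeta(4t)})$ is supported in $[-\frac12,\frac12]$, where
$F_0$ is a constant not smaller than $N$.

Let $w$ be the probability density proportional to the convolution of
$(x^{-1}\sin(x/q))^q$ with $(1+|x|)^{-q}$. Then $w(x)\asymp(1+|x|)^{-q}$, and
$\F[w]$ is supported in $[-1,1]$. Put $w_b(x)=bw(bx)$.

\smallskip\noindent(b) \emph{The two distributions.}
Let $a=A_0\eta^\kappa$ with a large constant $A_0$, and set
\begin{equation}\label{product}
\phi_j(u)=\phi_*(u)\cdot\frac{1+a\F[w_b](u)}{1+a}\cdot
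\exp\Bigl\{-F_j\Bigl(\frac{u-U}b\Bigr)-F_j\Bigl(\frac{u+U}b\Bigr)\Bigr\}.
\end{equation}
The intervals $[-b,b]$ and $[\pm U-2b,\pm U+2b]$ are disjoint. Hence
\[
(1+a)\phi_j(u)=\phi_*(u)+a\phi_*(u)\F[w_b](u)
-\phi_*(u)\Bigl(G_j\Bigl(\frac{u-U}b\Bigr)+G_j\Bigl(\frac{u+U}b\Bigr)\Bigr).
\]
By \eqref{Veta} and Fourier inversion, $\phi_j$ is the Fourier transform of
\[
\mu_j(dx)=\frac{\mu_*(dx)+\bigl(a(\mu_**w_b)(x)-f_j(x)\bigr)dx}{1+a},
\]
where
\[
f_j(x)=\frac{\eta^\kappa b}\pi\operatorname{Re}
\Bigl(e^{-\ii Ux}\int_{-2}^2V_\eta(t)G_j(t)e^{-\ii bxt}dt\Bigr).
\]
Integrating by parts $q$ times and using \eqref{FG}, we obtain
\begin{equation}\label{fj}
|f_j|\lesssim\eta^\kappa w_b,\qquad|f_1-f_0|\lesssim N^qe^{-N}w_b .
\end{equation}
The law $\mu_*$ is supported in $[0,\kappa\pi/U]\subset[0,1/b]$, so
$\mu_**w_b\asymp w_b$. We can therefore fix $A_0$, independently of $\lambda$ and
$n$, such that $\mu_j\ge0$. Since $\phi_j(0)=1$, each $\mu_j$ is a probability
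measure.

\smallskip\noindent(c) \emph{Membership in $\cC$.}
The law $\mu_j$ has $m$ atoms, of total mass $1/(1+a)\to1$, which gives (A1). By
\eqref{fj}, its moment of order $\alpha$ is $\lesssim b^{-\alpha}\to0$.

The Fourier transform of the absolutely continuous part of $\mu_j$ is
$\lesssim\eta^\kappa$ in modulus. It is supported in a subset of $[-2U,2U]$ of
measure at most $10b$. The squared $H^\beta$-norm of this part is therefore
\[
\lesssim\eta^{2\kappa}bU^{2\beta}=(bU^{-\theta})^{2\kappa+1}=\lambda^{2\kappa+1}.
\]
Multiplication by $(1+x^2)^{-1}$ convolves the Fourier transform with
$e^{-|u|}/2$, so it is bounded on $H^\beta$. Thus (A2) holds for small $\lambda$.

It remains to find the quasi-L\'evy measure. Each factor in \eqref{product} has
the form $\exp\{\int(e^{\ii ux}-1)\sigma(dx)\}$ with a finite signed measure
$\sigma$, and we bound $\int x^2|\sigma|(dx)$ in turn. For the first factor,
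\eqref{binnu} gives $\kappa/b^2\to0$. For the second, \eqref{logseries} gives
$2a\|w_b\|_*\to0$. The exponent in the third factor is a real, even, smooth
function with compact support that vanishes at zero. Hence it equals
$\int(e^{\ii ux}-1)\sigma_j(x)dx$ for a real Schwartz function $\sigma_j$.
Translations and dilations of a function do not change the $L^1$-norm of its
inverse Fourier transform. By the Cauchy--Schwarz inequality, Plancherel's
theorem and \eqref{FG},
\[
\int x^2|\sigma_j(x)|dx\le\frac2{b^2}\|\F^{-1}[F_j'']\|_{L^1}
\lesssim\frac{\|F_j''\|_{L^2}+\|F_j'''\|_{L^2}}{b^2}\lesssim\frac N{b^2}=\lambda .
\]
So $\mu_j\in\Q$, and we can fix $\lambda$ such that $\mu_0,\mu_1\in\cC$ for all
large $n$.

\smallskip\noindent(d) \emph{Conclusion.}
By \eqref{fj}, the distance between the product measures is
$\lesssim nN^qe^{-N}\to0$. By \eqref{psi2} and \eqref{product},
\[
\F[\bar\nu_1-\bar\nu_0](u)=16\lambda\,\zeta''\bigl(4(u-U)/b\bigr),\qquad u>0 .
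\]
Therefore
\[
\|\bar\nu_1-\bar\nu_0\|_{H^{-s}}\gtrsim b^{1/2}U^{-s}\asymp b^{1/2-s/\theta}
\asymp(\log n)^{1/4-s/(2\theta)},
\]
and \eqref{lecam} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm3}}

The laws in Step~2 of the previous proof are discrete, so $\bar\nu_d=\bar\nu$ for
them. This proves the lower bound.

For the upper bound, let $\mu\in\Q$ satisfy (A1) and (A3). By
Proposition~\ref{prop}, $\mu_d\in\Q$ and $|\bar\nu_d|(\R)\le C_2$. Hence $\mu_d$
belongs to the class $\cC_{m,m-1,\alpha}$ with $C_1/\w_{\min}$ in place of $C_1$.
We apply Lemmas~\ref{lem:Phi} and~\ref{lem:risk} to $\phi_d=\F[\mu_d]$ and
\[
\widetilde\phi(u)=\w^{-1}\sum_j\widehat\p_je^{\ii ux_j}.
\]
Almost surely $\widetilde\phi$ is a positive multiple of $\widehat\phi_d$, so
$\Psi[\widetilde\phi]=\Psi[\widehat\phi_d]$.

Let $\alpha'=\min\{\alpha,4\}$. Bounding the minimum in \eqref{pj} by a weighted
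geometric mean gives
\[
\E(\widehat\p_j-\p_j)^2\le4(\p_j/n)^{2-4/\alpha'}(\p_j^2)^{4/\alpha'-1}
=4\eps_n^2\,\p_j^{4/\alpha'}.
\]
Split the atoms into $m$ separated sets and apply the upper bound of
Lemma~\ref{lem:ing} to each of them. Translating the interval changes only the
phases of the coefficients. Thus, for all $k\in\Z$ and $l=0,1,2$,
\begin{align*}
\E\int_{I_k}|\widetilde\phi^{(l)}-\phi_d^{(l)}|^2du
&\lesssim\sum_j(1+|x_j|)^4\,\E(\widehat\p_j-\p_j)^2\\
&\lesssim\eps_n^2\Bigl(\sum_j(1+|x_j|)^{\alpha'}\p_j\Bigr)^{4/\alpha'}
\lesssim\eps_n^2,
\end{align*}
where we used $4/\alpha'\ge1$. Lemma~\ref{lem:risk} applies with $t=\eps_n$ and
$Z=0$, and the first case of Lemma~\ref{lem:Phi} gives the bound $\cR_n^d$.\qed

\subsection{Proof of Corollary \ref{cor}}

(i) The upper bounds follow from \eqref{incl} and Theorems~\ref{thm2}
and~\ref{thm3}. For the lower bounds, take the laws $\mu_0,\mu_1$ on
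$\{0,2\delta\}$ from Step~2(a) of the proof of Theorem~\ref{thm2}, with
$\alpha=4$. Convolve them with
$\varrho=\w_{\min}\delta_0+(1-\w_{\min})\mathcal N(0,1)$. The function
$\log(\F[\varrho]/\w_{\min})$ is a real even Schwartz function, so $\varrho\in\Q$
and its quasi-L\'evy measure has a Schwartz density. The laws $\mu_j*\varrho$
therefore lie in $\mathcal S\cap\mathcal M(C_1,C_2)$ when the constants are large
enough. The convolution does not increase the distance between the product
measures. The differences of the targets in both problems remain equal to
$\bar\nu_1-\bar\nu_0$, and \eqref{lecam} gives the claim.

\smallskip\noindent
(ii) By Lemma~\ref{lem:order}, $\Gamma\lesssim1$ on the class. We use the
notation of Lemma~\ref{lem:risk} with $\widetilde\phi=\widehat\phi$. The variable
$Y=2+\E|X_1|+n^{-1}\sum_k|X_k|$ satisfies $\E Y\lesssim1$ and
$|\xi|+|\xi'|\le Y$. Hoeffding's inequality on a grid of mesh $1/n$, combined
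with this bound for $\xi'$, shows that $\sup_{|u|\le n}|\Delta(u)|\le1/2$ with
probability tending to one, uniformly on the class. On this event \eqref{expand}
gives $|\Psi[\widehat\phi]-\psi''|\lesssim Y\cE$ on $[-n,n]$. Let
$k_n(x)=nk(nx)$. Since $\E\cE(u)^2\lesssim1/n$, we obtain
\[
\|\check\nu-k_n*\bar\nu\|_{H^{-1}}=O_{\mathbb P}(n^{-1/2}).
\]
The bias is bounded as in \cite{PR}. From
$\|\delta_x-\delta_0\|_{H^{-1}}\le|x|^{1/2}$ we get
\[
\|k_n*\bar\nu-\bar\nu\|_{H^{-1}}\le C_2n^{-1/2}\int|x|^{1/2}k(x)dx,
\]
which completes the proof.\qed

\end{document}
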